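\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\done}[2]{d_{\ell^1}\left(#1,#2\right)}

\title{Point-to-Subspace Query in $\ell^1$: A Short Analysis by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Zhang and Wright proved that \emph{a Cauchy random embedding into
$\mathrm{poly}(r\log n)$ dimensions preserves, with constant probability, which
of $n$ subspaces of dimension $r$ is nearest to a query in $\ell^1$}, provided
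the nearest one is separated from the rest by a relative gap. We give a short,
self-contained proof. An optimal $\ell^1$ fit is determined by $r$ rows of the
embedding matrix, and conditioning on each possible set of rows reduces the
problem to a sum of independent scalars. No net, well-conditioned basis or
Lipschitz estimate is needed. The same argument replaces $r\log n$ by
$r+\log n$ and gives any fixed success probability below one.
\end{abstract}

\section{Introduction}
Many recognition systems describe each object by a low-dimensional subspace of
images, and label a new image by the subspace that fits it best. When some
pixels may be grossly corrupted, the fit is commonly measured by
$\done{\mb q}{\mc S}=\min_{\mb v\in\mc S}\|\mb q-\mb v\|_1$. This leads to the
following task.

\begin{problem}[Nearest Subspace in $\ell^1$]\label{prob:main}
For a query $\mb q\in\R^D$ and $r$-dimensional linear subspaces
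$\mc S_1,\dots,\mc S_n\subset\R^D$, find the index $i$ that minimizes
$\done{\mb q}{\mc S_i}$.
\end{problem}

\paragraph{Reducing the Dimension.}
Sun, Zhang and Wright~\cite{short,full} multiply the query and the subspaces by
one $d\times D$ Cauchy matrix $\mb P$, and solve Problem~\ref{prob:main} in
$\R^d$. Their main theorem shows that $d$ can be independent of $D$. The hard
part is to show that none of the infinitely many points of a distant subspace
lands close to $\mb P\mb q$. They do this by discretizing, and must then control
the discretization error under a heavy-tailed map.

\paragraph{Avoiding Discretization by Interpolation.}
We use instead that the embedded regression has a solution which matches $r$
coordinates of $\mb P\mb q$ exactly. This leaves $\binom dr$ candidate points in
each subspace, with no approximation error. The candidates are random, but each
depends on only $r$ rows of $\mb P$. For the other $d-r$ rows it is as good as a
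fixed point.

\section{The Cauchy Embedding and Its Analysis}
Throughout, $n\ge2$, $r\ge1$, $[d]=\{1,\dots,d\}$, and logarithms are natural.
The entries of $\mb P\in\R^{d\times D}$ are independent with density
$1/[\pi(1+x^2)]$. We label the subspaces so that $\mc S_1$ is the unique nearest
one, and assume a relative gap $\eta>1$:
\begin{equation}\label{eq:gap}
\done{\mb q}{\mc S_i}\ \ge\ \eta\,\done{\mb q}{\mc S_1}\qquad(i\ge2).
\end{equation}
We say that $\mb P$ \emph{succeeds} if
$\done{\mb P\mb q}{\mb P\mc S_1}<\done{\mb P\mb q}{\mb P\mc S_i}$ for all
$i\ge2$.

\begin{theorem}[Sun, Zhang and Wright~\cite{short,full}]\label{thm:szw}
Assume \eqref{eq:gap} and $n>r$, and fix $0<\alpha<1-1/\eta$. For some
$d=O\left[(r\log n)^{1/\alpha}\right]$, the probability that $\mb P$ succeeds is
at least a positive constant.
\end{theorem}

We prove this in the following explicit form.

\begin{theorem}\label{thm:main}
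For each $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$,
such that under \eqref{eq:gap}, $\mb P$ succeeds with probability at least
$1-\delta$ whenever
\begin{equation}\label{eq:d}
d^{\,1-1/\eta}\ \ge\ K\,(r\log d+\log n).
\end{equation}
\end{theorem}

To recover Theorem~\ref{thm:szw}, put $\eps=1-1/\eta-\alpha\in(0,1)$. Both
$\log d$ and $1$ are at most $d^\eps/\eps$, so \eqref{eq:d} holds for every
integer
\[
d\ \ge\ \left[K(r+\log n)/\eps\right]^{1/\alpha}.
\]
As $r+\log n\le3r\log n$, Theorem~\ref{thm:szw} follows with $\delta=1/2$. Three
things are gained along the way: 1) $r$ and $\log n$ are added rather than
multiplied; 2) the assumption $n>r$ is not needed; 3) a single projection
succeeds with probability $1-\delta$. The constant $K$ below is exponential in
$1/\delta$, and we have not tried to optimize it.

\paragraph{Idea of the Proof.}
Let $Z_m=X_1+\dots+X_m$, where the $X_j$ are absolute values of independent
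standard Cauchy variables. If $\mb p$ is a row of $\mb P$ and $\mb w$ is fixed,
then $\langle\mb p,\mb w\rangle$ has characteristic function
$\prod_k e^{-|tw_k|}=e^{-|t|\,\|\mb w\|_1}$. Hence, for any matrix $\mb P'$
formed by $m$ prescribed rows of $\mb P$,
\begin{equation}\label{eq:stable}
\|\mb P'\mb w\|_1\quad\text{has the same law as}\quad\|\mb w\|_1Z_m.
\end{equation}
As in~\cite{short,full}, we look for a threshold, here about
$\frac2\pi d\log d$ times the smallest distance, such that
\begin{itemize}
\item the embedded distance to $\mc S_1$ stays below it; and
\item the embedded distances to all other subspaces stay above it.
\end{itemize}
The first concerns one vector, so by \eqref{eq:stable} it needs only the upper
tail of $Z_d$. Interpolation reduces the second to the lower tail of $Z_{d-r}$.

\subsection{Bounded Contraction by Interpolation}

\begin{lemma}\label{lem:key}
Let $\mc S\subset\R^D$ be a subspace of dimension $r<d$, and let
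$\mb q\in\R^D$. For every $\tau\in\R$,
\[
\prob{\done{\mb P\mb q}{\mb P\mc S}\le\tau}\ \le\
\binom dr\,\prob{\done{\mb q}{\mc S}\,Z_{d-r}\le\tau}.
\]
\end{lemma}

\begin{proof}
Let the columns of $\mb B$ be any basis of $\mc S$. For $J\subset[d]$ with
$|J|=r$, let $\mb P_J$ consist of the rows indexed by $J$. The polynomial
$\det(\mb P_J\mb B)$ is nonzero at $\mb P_J=\mb B^\top$, so almost surely every
$\mb P_J\mb B$ is invertible. Then
$\mb v_J=\mb B(\mb P_J\mb B)^{-1}\mb P_J\mb q$ is the only $\mb v\in\mc S$ with
$\mb P_J(\mb q-\mb v)=\mb 0$. We claim that
\begin{equation}\label{eq:vertex}
\done{\mb P\mb q}{\mb P\mc S}=\min_{|J|=r}\|\mb P(\mb q-\mb v_J)\|_1 .
\end{equation}

Among the minimizers $\mb v\in\mc S$ of $\|\mb P(\mb q-\mb v)\|_1$, take one
whose residual $\mb y=\mb P(\mb q-\mb v)$ has the most zeros. If it has fewer
than $r$, there is a nonzero $\mb h\in\mc S$ such that $\mb z=\mb P\mb h$
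vanishes wherever $\mb y$ does. Also $\mb z\ne\mb 0$, since $\mb P$ is injective
on $\mc S$. Among the ratios $y_j/z_j$ with $z_j\ne0$, all of which are nonzero,
let $t_0$ have least absolute value. For $|t|\le|t_0|$ no coordinate of
$\mb y-t\mb z$ changes sign. On this interval $\|\mb y-t\mb z\|_1$ is therefore
affine in $t$ and minimal at $t=0$, hence constant. So $\mb v+t_0\mb h$ is a
minimizer whose residual has more zeros, a contradiction. Thus $\mb v=\mb v_J$
for some $J$, which proves \eqref{eq:vertex}.

Now fix any $J$ and condition on $\mb P_J$. This fixes $\mb w=\mb q-\mb v_J$, and
$\|\mb w\|_1\ge\done{\mb q}{\mc S}$ because $\mb v_J\in\mc S$. The rows in $J$
annihilate $\mb w$, and the other $d-r$ rows are still i.i.d.\ Cauchy. By
\eqref{eq:stable},
\[
\prob{\|\mb P(\mb q-\mb v_J)\|_1\le\tau\ \middle|\ \mb P_J}
\ \le\ \prob{\done{\mb q}{\mc S}\,Z_{d-r}\le\tau}.
\]
Take expectations, and apply a union bound over $J$ in \eqref{eq:vertex}.
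\end{proof}

\subsection{The Two Tails of a Cauchy Sum}

\begin{lemma}\label{lem:tails}
For all integers $m\ge1$ and all $u,T>0$,
\begin{align}
\prob{Z_m>\tfrac2\pi m(\log m+u)}&\le 7/u,\label{eq:upper}\\
\prob{Z_m\le\tfrac2\pi m(\log T-1)}&\le e^{-m/(\pi T)}.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Let $Y_j=X_j\mathbf 1\{X_j\le T\}$. Integrating against the density
$2/[\pi(1+x^2)]$ on $(0,\infty)$ gives
\[
\prob{X_j>T}\le\frac2{\pi T},\qquad
\E Y_j=\frac{\log(1+T^2)}\pi,\qquad
\E Y_j^2\le\frac{2T}\pi .
\]

For \eqref{eq:upper}, take $T=um$. Since $1+T^2\le m^2(1+u^2)\le m^2e^u$, we have
$\E Y_j\le(2\log m+u)/\pi$. On the event in \eqref{eq:upper}, either some $X_j$
exceeds $T$, or $\sum_jY_j$ exceeds its mean by more than $um/\pi$. By
Chebyshev's inequality, its probability is at most
\[
\frac{2m}{\pi T}+\frac{2mT/\pi}{(um/\pi)^2}=\frac{2/\pi+2\pi}{u}\le\frac7u .
\]

For \eqref{eq:lower}, use $X_j\ge Y_j$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$:
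\[
\E e^{-X_j/T}\le\E e^{-Y_j/T}\le1-\frac{2\log T}{\pi T}+\frac1{\pi T}
\le\exp\left(\frac{1-2\log T}{\pi T}\right).
\]
Markov's inequality gives $\prob{Z_m\le s}\le e^{s/T}(\E e^{-X_1/T})^m$. At
$s=\frac2\pi m(\log T-1)$ this yields \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Rescale $\mb q$ so that $\min_{i\ge2}\done{\mb q}{\mc S_i}=\eta$. Then
$\done{\mb q}{\mc S_1}\le1$. Set
\[
u=8/\delta,\qquad K=2\pi(u+1)e^{u+2},\qquad \tau=\tfrac2\pi d(\log d+u).
\]

\paragraph{The Nearest Subspace.}
Let $\mb v_\star$ be a point of $\mc S_1$ closest to $\mb q$. By
\eqref{eq:stable} and \eqref{eq:upper},
\[
\prob{\done{\mb P\mb q}{\mb P\mc S_1}>\tau}
\le\prob{\|\mb P(\mb q-\mb v_\star)\|_1>\tau}\le\prob{Z_d>\tau}\le7/u .
\]

\paragraph{The Other Subspaces.}
Condition \eqref{eq:d} gives $d\ge K\log2>e$, and then
$d\ge Kr\log d\ge r(\log d+u+1)\ge2r$. So with $m=d-r\ge d/2$ and
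$T=e^{u+2}d^{1/\eta}$,
\[
\eta\cdot\tfrac2\pi m(\log T-1)\ \ge\ \tfrac2\pi(d-r)(\log d+u+1)\ \ge\ \tau .
\]
By \eqref{eq:d} again,
\[
\frac m{\pi T}\ \ge\ \frac{d^{\,1-1/\eta}}{2\pi e^{u+2}}\ \ge\ (u+1)\log(nd^r).
\]
Lemma~\ref{lem:key} and \eqref{eq:lower} now give
\[
\prob{\min_{i\ge2}\done{\mb P\mb q}{\mb P\mc S_i}\le\tau}
\le nd^r\,\prob{\eta Z_m\le\tau}
\le nd^re^{-m/(\pi T)}\le(nd^r)^{-u}\le e^{-u}\le1/u .
\]
The two exceptional events have total probability at most $8/u=\delta$, and
outside them $\mb P$ succeeds.\qed

\begin{remark}
Theorem~\ref{thm:szw} also holds at the endpoint $\alpha=1-1/\eta$. With
$a=2Kr/\alpha$, the inequality $\log x\le\log a+x/a$ at $x=d^\alpha$ gives
$Kr\log d\le\frac12(a\log a+d^\alpha)$. So \eqref{eq:d} holds once
$d^\alpha\ge a\log a+2K\log n$, and the right side is $O(r\log n)$ when $n>r$.
\end{remark}

\section{Related Work}
Theorem~\ref{thm:szw} is stated in~\cite{short} and proved in~\cite{full}, and we
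know of no other earlier proof. We keep its division into one good subspace and
$n-1$ bad ones. For a bad subspace, that proof places a net on the unit
$\ell^1$ sphere of $\mc S_i+\mathrm{span}(\mb q)$ and applies a lower tail bound
at each net point. To pass from the net to the sphere, it bounds the Lipschitz
constant of $\mb P$ on this span by means of a well-conditioned basis, following
Sohler and Woodruff~\cite{sw}. It then balances the mesh of the net against the
Lipschitz bound and its failure probability. Lemma~\ref{lem:key} replaces the
net, the basis, the Lipschitz bound and this balancing. The net argument does
give a lower bound on $\|\mb P\mb w\|_1/\|\mb w\|_1$ over the whole span, which we
neither prove nor need.

The scalar estimates in Lemma~\ref{lem:tails} are of a standard kind. One-sided
dimension reduction for points in $\ell^1$, analyzed by truncating Cauchy
variables, is due to Indyk~\cite[Theorem 5]{indyk}. Related tail bounds appear
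in~\cite[Lemmas 3.1 and 3.2]{full} and~\cite[Lemmas 2.10 and 2.12]{ww}. Our proof
of \eqref{eq:lower} is the second-moment argument behind Maurer's
inequality~\cite{maurer}. Emiris, Margonis and Psarros~\cite{emp} give a short
lower tail bound using square roots of Cauchy variables, but it controls $Z_d$
at scale $d$, whereas the scale $d\log d$ is needed here.

Both ideas in Lemma~\ref{lem:key} also have a history. The interpolation
property \eqref{eq:vertex} is a classical fact about least absolute deviations;
see, e.g., Koenker and Bassett~\cite{kb}. Conditioning on the few samples that
determine a solution, and taking a union bound over their possible positions, is
the sample compression argument of Littlestone and Warmuth~\cite{lw}. Attias,
Hanneke, Kontorovich and Sadigurschi~\cite{ahks} show that $\ell^1$ linear
regression has such a compression scheme, and discuss the generalization bounds
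that follow. Our contribution is to apply this argument to the rows of the
Cauchy embedding, where stability gives the conditional law of the remaining
residuals exactly.

\end{document}
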